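# An Elementary Proof of the Characterization of Locally Farkas-Minkowski Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puente and Vera de Serio proved that a consistent linear inequality system in $\mathbb{R}^n$ is locally Farkas-Minkowski exactly when it becomes Farkas-Minkowski on adjoining any Farkas-Minkowski system whose solution set is bounded and shares a relative interior point with its own. This note gives a short proof of that theorem. A consequence of the union is split into a consequence of each system by choosing $n$ real numbers, one coordinate at a time. The proof needs no separation theorem, no calculus of polar cones, no closedness criterion and no homogenization. The Farkas Lemma is used only for finite systems, and only in the converse implication.

**Key Words:** semi-infinite linear inequality systems, locally Farkas-Minkowski systems, Fourier-Motzkin elimination.

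**AMS subject classification:** 15A39, 90C34.

## 1 Introduction

Let $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ be a system in $\mathbb{R}^n$ with an arbitrary index set and a non-empty solution set $F$. It is a Farkas-Minkowski (FM) system when each linear inequality valid on $F$ already follows from finitely many of its members. Puente and Vera de Serio (1999) introduced the wider class of locally Farkas-Minkowski (LFM) systems, where this is required only of the inequalities that hold with equality somewhere on $F$. The notion was carried over to convex systems by Fajardo and López (1999).

The main theorem of Puente and Vera de Serio (1999), their Theorem 4.4, explains the word "locally". It states that $\sigma$ is LFM if, and only if, $\sigma\cup\sigma^1$ is FM for every FM system $\sigma^1$ whose solution set $F^1$ is bounded and satisfies $\operatorname{ri}F\cap\operatorname{ri}F^1\ne\emptyset$. Their proof has two branches. One shows that a bounded LFM system is FM, by means of a homogeneous system in $\mathbb{R}^{n+1}$, three lemmas and the generalized Farkas Lemma. The other shows that the union is LFM, by means of proper separation and the formula for the polar of an intersection of cones (Rockafellar (1970), Corollary 16.4.2).

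The first branch can be shortened by the standard device of passing to a minimizer, which is also used below. The difficulty is then concentrated in the rule for the normal cone to an intersection (Rockafellar (1970), Corollary 23.8.1). The simplest published proof of this rule known to us is that of Mordukhovich and Nam (2017, Theorem 5.3). It rests on the proper separation theorem and on the calculation of relative interiors of auxiliary sets in $\mathbb{R}^{n+1}$.

Here that machinery is replaced by one observation: a segment joining a point where an affine function is positive to a point where it is negative contains a zero of the function. We regard $F\cap F^1$ as the part of $F\times F^1$ where $x_1=y_1,\dots,x_n=y_n$, and we drop these equations one by one. At each step the observation supplies the required multiplier.

The single step is classical. It is the extension step of Helly (1912) in the Hahn-Banach theorem, and it is also a step of Fourier-Motzkin elimination. The closest earlier work in method is Basu, Martin and Ryan (2015), who develop elimination for semi-infinite systems and deduce Slater's theorem from it. The statement of Lemma 3.1 below is known as well, being a special case of Fenchel's duality theorem. The contribution of this note is the arrangement of the proof, in which the elimination creates no new inequalities and needs no supporting theory.

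Section 2 fixes the notation and lists the facts taken for granted. Section 3 proves the splitting lemma. Section 4 proves the characterization and recovers three related theorems of Puente and Vera de Serio.

## 2 Preliminaries and Notation

All systems are consistent. The solution sets of $\sigma$ and $\sigma^1$ are the closed convex sets $F$ and $F^1$, so that of $\sigma\cup\sigma^1$ is $F\cap F^1$. An inequality is a *consequence* of a system if all its solutions satisfy it. It is a *finite consequence* if it is a consequence of a finite subsystem. Thus a system is FM when all its consequences are finite consequences. In particular, finite systems are FM.

For $\bar x\in F$, put
$$T(\bar x)=\{t\in T: a_t'\bar x=b_t\},\qquad A(\sigma,\bar x)=\operatorname{cone}\{a_t,\ t\in T(\bar x)\},$$
where convex cones always contain $0$. The cone of feasible directions $D(F,\bar x)$ consists of the positive multiples of the vectors $x-\bar x$, $x\in F$. Hence its positive polar is
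$$D(F,\bar x)^o=\{a\in\mathbb{R}^n: a'x\ge a'\bar x\ \text{ for all }x\in F\}.$$

**Definition 2.1** (Puente and Vera de Serio (1999)). The system $\sigma$ is LFM if $A(\sigma,\bar x)=D(F,\bar x)^o$ for every $\bar x\in F$.

Suppose that $a=\sum\lambda_ta_t$ is a finite non-negative combination with indexes in $T(\bar x)$. The corresponding inequalities imply $a'x\ge\sum\lambda_tb_t=a'\bar x$. Therefore
$$a\in A(\sigma,\bar x)\ \Longrightarrow\ a'x\ge a'\bar x\ \text{ is a finite consequence of }\sigma. \tag{2.1}$$
In particular, $A(\sigma,\bar x)\subset D(F,\bar x)^o$ for every system.

The relative interior $\operatorname{ri}C$ of a convex set $C$ is its interior within its affine hull. Directly from this definition,
$$z\in\operatorname{ri}C,\ x\in C\ \Longrightarrow\ z-\varepsilon(x-z)\in C\ \text{ for all small }\varepsilon>0. \tag{2.2}$$

The direct implication of the theorem uses the fact that a linear function attains its minimum on a non-empty compact set. The converse uses two more textbook facts.

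* Every non-empty convex subset of $\mathbb{R}^n$ has a non-empty relative interior (Rockafellar (1970), Theorem 6.2).
* *The finite Farkas Lemma* (Farkas (1902)). If $a'u\ge0$ for every $u$ satisfying $a_1'u\ge0,\dots,a_m'u\ge0$, then $a\in\operatorname{cone}\{a_1,\dots,a_m\}$.

## 3 Splitting of Consequences

The following lemma is the only place where the condition on relative interiors is exploited.

**Lemma 3.1.** *Let $C$ and $C^1$ be convex sets in $\mathbb{R}^n$ with $\operatorname{ri}C\cap\operatorname{ri}C^1\neq\emptyset$. If $a'x\ge b$ on $C\cap C^1$, then $a=p+q$ for some vectors $p,q$ such that*
$$p'x+q'y\ge b\quad\text{for all }x\in C,\ y\in C^1. \tag{3.1}$$

*Proof.* For $k=0,\dots,n$, consider the convex set
$$S_k=\{(x,y)\in C\times C^1:\ x_i=y_i\text{ for all }i>k\}.$$
We choose real numbers $p_1,\dots,p_n$ successively so that
$$f_k(x,y)=a'y-b+\sum_{i\le k}p_i(x_i-y_i)\ \ge 0\quad\text{on }S_k .$$
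For $k=0$ this is the hypothesis. For $k=n$ it is (3.1), with $q=a-p$.

Suppose that $p_1,\dots,p_{k-1}$ have been chosen, and write $f=f_{k-1}$ and $g(x,y)=x_k-y_k$. Then $f\ge0$ at the points of $S_k$ where $g=0$, and we need $f+p_kg\ge0$ on all of $S_k$.

If $g$ vanishes on $S_k$, take $p_k=0$. Otherwise $g$ takes both signs on $S_k$. Indeed, let $\zeta=(z,z)$ with $z\in\operatorname{ri}C\cap\operatorname{ri}C^1$. For $u\in S_k$ and small $\varepsilon>0$, the point $\zeta-\varepsilon(u-\zeta)$ lies in $S_k$ by (2.2), and the value of $g$ there is $-\varepsilon g(u)$.

Now let $u,v\in S_k$ with $g(u)>0>g(v)$. The convex combination
$$w=\frac{g(u)\,v-g(v)\,u}{g(u)-g(v)}\in S_k$$
has $g(w)=0$, so $f(w)\ge0$. Since $f$ is affine, this says that
$$-\frac{f(u)}{g(u)}\ \le\ -\frac{f(v)}{g(v)} .$$
Hence some real number $p_k$ lies between all the left-hand sides and all the right-hand sides. For this number, $f+p_kg\ge0$ on $S_k$. □

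**Remark 3.1.** Condition (3.1) is a semi-infinite system in the unknown $p$, with one inequality for each pair $(x,y)$. A convex combination of two of these inequalities is again one of them. So eliminating $p_n,\dots,p_{k+1}$ simply leaves the subsystem indexed by $S_k$, and the proof above is the back substitution. This is why no record of derived inequalities has to be kept, as it must be in the general procedure of Basu, Martin and Ryan (2015).

## 4 The Characterization of LFM Systems

We can now prove Theorem 4.4 of Puente and Vera de Serio (1999).

**Theorem 4.1.** *For a consistent system $\sigma$ in $\mathbb{R}^n$, the following statements are equivalent:*

*(i) $\sigma$ is LFM.*

*(ii) $\sigma\cup\sigma^1$ is FM for every FM system $\sigma^1$ such that $F^1$ is bounded and $\operatorname{ri}F\cap\operatorname{ri}F^1\ne\emptyset$.*

*Proof.* (i) ⇒ (ii). Let $a'x\ge b$ be a consequence of $\sigma\cup\sigma^1$. Let $\bar x$ minimize $a'x$ on the non-empty compact set $F\cap F^1$, so that $a'\bar x\ge b$. By Lemma 3.1, $a=p+q$ with $p'x+q'y\ge a'\bar x$ for all $x\in F$, $y\in F^1$. Setting first $y=\bar x$ and then $x=\bar x$ gives
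$$p'x\ge p'\bar x\ \text{ on }F,\qquad q'x\ge q'\bar x\ \text{ on }F^1. \tag{4.1}$$
Since $\sigma$ is LFM, $p\in A(\sigma,\bar x)$, and by (2.1) the first inequality is a finite consequence of $\sigma$. Since $\sigma^1$ is FM, the second is a finite consequence of $\sigma^1$. Their sum is $a'x\ge a'\bar x$. Thus $a'x\ge b$ is a finite consequence of $\sigma\cup\sigma^1$.

(ii) ⇒ (i). Let $\bar x\in F$ and $a\in D(F,\bar x)^o$. We must show that $a\in A(\sigma,\bar x)$. Let $\sigma^1$ consist of the $2n$ inequalities of a cube centered at $\bar x$, large enough to contain a point of $\operatorname{ri}F$ in its interior. By (ii), $a'x\ge a'\bar x$ is a consequence of a finite subsystem $\tau$ of $\sigma\cup\sigma^1$.

No inequality of the cube is active at $\bar x$. So the members of $\tau$ active at $\bar x$ are indexed by a finite set $T'\subset T(\bar x)$. If $a_t'u\ge0$ for all $t\in T'$, then $\bar x+\theta u$ solves $\tau$ for small $\theta>0$, and therefore $a'u\ge0$. The finite Farkas Lemma gives $a\in\operatorname{cone}\{a_t,\ t\in T'\}\subset A(\sigma,\bar x)$. □

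The same argument yields Theorems 3.6, 4.2 and 4.3 of Puente and Vera de Serio (1999), none of which was used above.

**Corollary 4.1.** *Let $\sigma$ and $\sigma^1$ be consistent systems in $\mathbb{R}^n$.*

*(i) If $\sigma$ is LFM and $F$ is bounded, then $\sigma$ is FM.*

*(ii) If both systems are FM and $\operatorname{ri}F\cap\operatorname{ri}F^1\ne\emptyset$, then $\sigma\cup\sigma^1$ is FM.*

*(iii) If both systems are LFM and $\operatorname{ri}F\cap\operatorname{ri}F^1\ne\emptyset$, then $\sigma\cup\sigma^1$ is LFM.*

*Proof.* (i) Given a consequence $a'x\ge b$, let $\bar x$ minimize $a'x$ on $F$. Then $a\in A(\sigma,\bar x)$ and $a'\bar x\ge b$, so (2.1) applies.

(ii) Given a consequence $a'x\ge b$ of the union, take $p$ and $q$ from Lemma 3.1. By (3.1), the numbers $\beta=\inf_{x\in F}p'x$ and $\beta^1=\inf_{y\in F^1}q'y$ are finite and $\beta+\beta^1\ge b$. The inequalities $p'x\ge\beta$ and $q'x\ge\beta^1$ are finite consequences of $\sigma$ and $\sigma^1$ respectively, and their sum implies $a'x\ge b$.

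(iii) Let $\bar x\in F\cap F^1$ and $a\in D(F\cap F^1,\bar x)^o$. Lemma 3.1 with $b=a'\bar x$ again gives (4.1). Hence $a=p+q\in A(\sigma,\bar x)+A(\sigma^1,\bar x)=A(\sigma\cup\sigma^1,\bar x)$. □

**Note.** The proof of Theorem 4.1 gives slightly more than its statement. In the direct implication it is enough that $F\cap F^1$ be bounded, and $\sigma^1$ may be LFM instead of FM. In the converse it is enough to assume (ii) for the systems that describe cubes.
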